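\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\epsilon}

\title[Optimal contraction rates for a state-dependent drift]{Optimal posterior contraction rates for a state-dependent drift in the noisily observed stochastic heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study non-parametric estimation of the nonlinearity in a system of stochastic heat equations whose state is observed in white noise on an arbitrarily short interval. We determine the minimax rate, uniformly in the observation time $T$ and the noise strength $\rho\le1$, and show that the posterior of one fixed prior attains it. For a $\beta$-regular periodic function of $q$ variables, the noise-free rate is retained if and only if $\rho=O(T^{-8/(2\beta+q)})$. At fixed noise the optimal rate is $(\log T)^{-\beta/2}$. The upper bound rests on analytic continuation in the order of a linear filter. The lower bound rests on an expansion of the likelihood, to all orders, around the Kalman--Bucy smoother.
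\end{abstract}

\maketitle

\section{Introduction}

This paper concerns a state-dependent drift in the stochastic heat equation
\begin{equation}\label{model}
du_t=\partial_x^2u_t\,dt+f^*(u_t)\,dt+dw_t,\qquad u_0=0,
\end{equation}
on the circle $\Omega=\mathbb R/2\pi\mathbb Z$. The state takes values in $\mathbb R^q$ and $w$ is a cylindrical Wiener process. The unknown function $f^*:\mathbb R^q\to\mathbb R^q$ is $2\pi$-periodic in each variable and has regularity $\beta$. It need not be a gradient. The data are
\begin{equation}\label{obs}
dy_t=u_t\,dt+\rho^{1/2}dv_t\quad\text{on }\mathcal O,\qquad 0<t\le T,
\end{equation}
where $\mathcal O\subseteq\Omega$ is a non-empty open set, $0<\rho\le1$, and $v$ is an independent cylindrical Wiener process.

Reich and Rozdeba (2020) treated the linear problem in which $f^*$ is a function of $x$, the whole domain is observed and $\rho$ is fixed. With a prior of matching regularity they obtained the rate $T^{-\beta/(2\beta+5)}$ of the associated stationary inverse problem, so that having to estimate the states costs nothing in rate. They named nonlinear equations and other observation processes as the next step.

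We show that the answer changes once the drift depends on the hidden state. Put
\begin{equation}\label{rate}
J=T^{1/(2\beta+q)},\qquad \sigma=\rho^{1/8},\qquad
\phi=J^{-\beta}+\Big(\frac{\sigma^2}{\log(e+\sigma J)}\Big)^{\beta/2}.
\end{equation}
The posterior contracts at rate $\phi$ (Theorem \ref{upper}), and no estimator does better, even if all of $\Omega$ is observed (Theorem \ref{lower}). Thus the noise-free rate $J^{-\beta}$ is retained exactly when $\sigma J$ stays bounded. For fixed $\rho$, the usual setting of filtering theory, the rate is $(\log T)^{-\beta/2}$.

Reaction functions have previously been estimated from exact state observations. See Hildebrandt and Trabs (2023), Gaudlitz (2023) and, for posterior contraction, Altmeyer and Gaudlitz (2025). Pasemann and Rei\ss{} (2025) derive information bounds under measurement noise for linear evolution equations, where the data are Gaussian. For finite-dimensional diffusions, see Nickl and Ray (2020) on periodic drifts without noise, Schmisser (2011) on noisy data sampled fast enough for the noise to be averaged out, and Ekren and Nadtochiy (2024) on consistency of maximum likelihood under partial observation. Logarithmic rates are familiar in discrete time, where Gaussian errors can be removed by deconvolution (Fan and Truong 1993, Lacour 2008). We are not aware of published rates for \eqref{model}--\eqref{obs}.

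The main difficulty is that $\rho$ need not be small. Deconvolution then does not apply directly, because $f^*$ acts on point values of $u$, while the data carry finite noise only after averaging over a region that does not shrink. We embed the point values and the averages in one holomorphic family of filters and apply the maximum principle. The lower bound at fixed $\rho$ cannot be read off from finitely many orders of perturbation theory. We control all orders at once.

Section \ref{s2} sets up the problem. Section \ref{s3} separates two drifts using one stationary window of data, and Section \ref{s4} derives the contraction rate. Section \ref{s5} proves the lower bound, and Section \ref{s6} concludes.

\section{Mathematical problem formulation}\label{s2}

Let $H=L^2(\Omega;\mathbb R^q)$, with norm $\|\cdot\|$. The heat semigroup $S_r$ has kernel $p_r$, and $\int p_r^2=p_{2r}(0)\asymp r^{-1/2}$ for $0<r\le5$. For functions on $\mathbb R^q/2\pi\mathbb Z^q$ we use the norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and $\pi_n$ is the projection onto the Fourier modes $|k|\le n$. Define
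\[
\|f\|_{\mathcal B}=\max\Big\{\|f\|_2,\ \sup_{n\ge1}n^\beta\|f-\pi_nf\|_2\Big\},\qquad
\mathcal B(R)=\{f:\|f\|_{\mathcal B}\le R\}.
\]
This is a ball of the Besov space $B^\beta_{2,\infty}$, which contains the Sobolev space of order $\beta$. Under the Gaussian measure $\Pi_0$, let the real Fourier coefficients be independent and centred, with variances $(1+|k|)^{-2\beta-q}$. The law of large numbers on dyadic blocks gives $\|f\|_{\mathcal B}<\infty$ almost surely. Let $R_0$ be a median of this norm.

\begin{assumption}\label{ass}
We have $\beta>1+q/2$ and $f^*\in\mathcal B(R)$. The prior $\Pi$ is $\Pi_0$ conditioned on $\mathcal B(R')$, where $R'\ge R+R_0+1$.
\end{assumption}

The prior depends on neither $T$ nor $\rho$. All drifts below lie in $\mathcal B(R')$, and constants $c,C>0$ depend only on $\beta,q,R,R',\mathcal O$. Summing over dyadic blocks gives
\begin{equation}\label{smooth}
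\sum_k(1+|k|)|\hat f_k|\le C,\qquad \|f-\pi_nf\|_\infty\le C/n .
\end{equation}
Hence \eqref{model} has a unique mild solution (Da Prato and Zabczyk 2014). We write $\PP_f^a$ for the law of $(u,y)$ with drift $f$ and initial state $a\in H$, and omit $a=0$. The law of the data $y_{(0,T]}$ is $\QQ_f$. On a time interval $[0,t]$, Girsanov's theorem yields
\begin{equation}\label{girs}
\KL(\PP_f^a\|\PP_g^a)=\frac12\E_f^a\int_0^t\|(f-g)(u_s)\|^2ds,\qquad
\E_g^a\Big(\frac{d\PP_f^a}{d\PP_g^a}\Big)^2\le e^{2\pi t\|f-g\|_\infty^2}.
\end{equation}

We say that a complex random vector $\delta$ \emph{has size} $s$ if $|\delta|\le s(1+|\xi|)$, where $\xi$ is a vector of boundedly many Wiener integrals with respect to $(w,v)$, each of variance at most one. No independence from the state is required.

\begin{lemma}\label{dens}
Let $X=u_t(x)$ with $t\ge1$, and let $\delta,\delta'$ have sizes $s,s'$. For every periodic function $\psi$, every $a\in H$ and every $\lambda\ge0$,
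\begin{equation}\label{d0}
\E_f^a|\psi(X)|^2\ge c\|\psi\|_2^2,\qquad
\E_f^a\big[|\psi(X)|^2e^{\lambda|\delta|}\big]\le Ce^{C\lambda^2s^2}\|\psi\|_2^2 .
\end{equation}
If $\psi$ is a trigonometric polynomial of degree at most $n$, then, with norms in $L^2(\PP_f^a)$,
\begin{align}
\big\|\,|\psi(X+\delta)|\,|\delta'|\,e^{2n|\delta|}\big\|_{L^2}&\le Cs'e^{Cn^2s^2}\|\psi\|_2,\label{d1}\\
\|\psi(X+\delta)-\psi(X)\|_{L^2}&\le Cns\,e^{Cn^2s^2}\|\psi\|_2.\label{d2}
\end{align}
\end{lemma}

\begin{proof}
Let $N\sim{\rm N}(0,I_q)$ be the normalised increment of the spatial mean of $w$ over $[t-t_0,t]$. Condition on the part of the noise that is independent of $N$. Changing $N$ by $\eta$ adds the constant force $(2\pi t_0)^{-1/2}\eta$ on that interval. By Gronwall's inequality in the supremum norm, $X$ changes by $(t_0/2\pi)^{1/2}(\eta+O(t_0|\eta|))$. For a small fixed $t_0$, the map $N\mapsto X$ is therefore a bi-Lipschitz bijection of $\mathbb R^q$.

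The conditional density of $X$ thus lies between $ce^{-C|\cdot-X_0|^2}$ and $Ce^{-c|\cdot-X_0|^2}$ for some $X_0$, and its periodisation lies between $c$ and $C$. This remains true after tilting by the exponential of a Wiener integral, which only shifts the conditional mean of $N$. Since $e^{\lambda s|\xi|}\le\sum_\pm e^{\lambda s\sum_i\pm\xi_i}$, we obtain \eqref{d0}.

Put $\psi^\sharp=\sum_{j\in\mathbb N_0^q}(2n)^{-|j|}|\partial^j\psi|$, so that $\|\psi^\sharp\|_2\le2^q\|\psi\|_2$. Taylor's series gives
\[
|\psi(X+\delta)-\psi(X)|\le\psi^\sharp(X)(e^{Cn|\delta|}-1).
\]
Now use $|\delta|\le se^{|\delta|/s}$ and $|\delta'|\le s'e^{|\delta'|/s'}$, and apply \eqref{d0} to $\psi^\sharp$.
\end{proof}

The dynamics commute with the shifts $(u_t,y_t)\mapsto(u_t+2\pi j,y_t+2\pi jt)$, $j\in\mathbb Z^q$. Functionals invariant under them are called \emph{periodic}. Set $|a|_\circ=\min_j\|a-2\pi j\|$. The next lemma is proved in the Appendix.

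\begin{lemma}\label{erg}
The chain $(u_{5j})_{j\ge0}$ on $H/2\pi\mathbb Z^q$ has an invariant law $\mu_f$ with $\int|a|_\circ^2\,d\mu_f\le C$. Write $\bar\E_f=\int\E_f^a\,\mu_f(da)$.
\begin{enumerate}
\item[(i)] Let $\mathcal R$ be a periodic functional of $(u,y)$ on $[0,5]$ whose norms in $L^2(\PP_f^a)$ and $L^2(\PP_g^a)$ are at most $1+|a|_\circ$ for all $a$. Then $|\bar\E_f\mathcal R-\bar\E_g\mathcal R|\le C\|f-g\|_2$.
\item[(ii)] If $\varphi:H\to[-1,1]$ is periodic, then
\[
\PP_f\Big(\Big|\frac1N\sum_{j<N}\varphi(u_{5j})-\mu_f(\varphi)\Big|\ge r\Big)\le Ce^{-cNr^2}.
\]
\end{enumerate}
\end{lemma}

\section{Stationary drift identification problem}\label{s3}

We first consider a single window $[0,5]$ of data. Fix $f\ne g$ and a small $\theta\in(0,1)$, and set
\[
\eps=\|f-g\|_2,\quad n=\lceil(\theta\eps)^{-1/\beta}\rceil,\quad
\tau=\max\{\rho^{1/2},n^{-4}\},\quad \Lambda=n\tau^{1/4}\ge1,\quad h=(\theta/n)^4 .
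\]
Let $\psi=\pi_n(f-g)$ and $g_n=\pi_ng$. Then $\|\psi\|_2\le\eps$ and $\|f-g-\psi\|_2\le C\theta\eps$. The true drift, either $f$ or $g$, is denoted by $\mathfrak f$. Constants do not depend on $\theta$ until it is fixed.

We begin by extending the data to the whole circle. The observability inequality of Lebeau and Robbiano (1995) states that $\|S_1a\|^2\le C\int_0^1\|S_sa\|_{L^2(\mathcal O)}^2ds$. Hence there is a bounded linear map $\mathcal L:L^2([0,1]\times\mathcal O)\to H$ with $\mathcal L(S_\cdot a)=S_1a$ for all $a$. For $2\le t\le5$ put $\hat u_t=S_{t-1}\mathcal L\dot y$. Its point values are integrals of deterministic $L^2$ kernels against $dy$. The initial state cancels in $u-\hat u$, which is therefore the sum of a field bounded by $C$ and a field of Wiener integrals with variances at most $C$.

Choose $\chi\in C_c^\infty(\mathcal O)$ with $0\le\chi\le1$ and $\chi=1$ near a closed arc $\mathcal O'$. Let $u'=\chi u+(1-\chi)\hat u$ and $dy'=\chi\,dy+(1-\chi)\hat u\,dt$. Then $y'$ is observed, and
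\begin{equation}\label{ext}
du'=(\partial_x^2u'+\chi\mathfrak f(u)+r)\,dt+\chi\,dw,\qquad dy'=u'dt+\rho^{1/2}\chi\,dv,
\end{equation}
with the commutator $r=[\chi,\partial_x^2](u-\hat u)$. It is supported away from $\mathcal O'$. For $x\in\mathcal O'$ and $s\le1$, the value $S_sr_t(x)$ is thus an integral of $u_t-\hat u_t$ against a kernel bounded by $Cs$.

From now on $(t,x)$ ranges over $[3,4]\times\mathcal O'$, the symbol $\iint$ denotes integration over this set, and $X=u_t(x)=u'_t(x)$. For $z$ in the disc $\mathbb D=\{|z-1|\le1\}$ define $U_0=X$ and
\begin{equation}\label{U}
U_z=\int_{t-\tau}^t z\tau^{-z}(t-s)^{z-1}S_{t-s}u'_s(x)\,ds\qquad(z\neq0).
\end{equation}
Integration by parts gives
\[
X-U_z=\int_{t-\tau}^t\Big(1-\Big(\frac{t-s}\tau\Big)^{z}\Big)S_{t-s}\big[(\chi\mathfrak f(u_s)+r_s)\,ds+\chi\,dw_s\big](x).
\]
Since $|1-s^z|\le|z|\log(1/s)$ for $0<s\le1$ and $\operatorname{Re}z\ge0$, it follows that, for every initial state,
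\begin{equation}\label{size}
U_z-X\ \text{ has size }\ C|z|\tau^{1/4}.
\end{equation}
With the probability density $\lambda(s)=6s(h-s)/h^3$ on $[0,h]$, put
\[
F_\varphi=\int_0^h\lambda(s)S_{h-s}[\chi\varphi(u_{t+s})](x)\,ds,\qquad
E=\int_0^h\lambda(s)S_{h-s}r_{t+s}(x)\,ds .
\]
The term $E$ has size $Ch$. Our central object is
\[
\Delta(z)=\iint\Big\{\bar\E_f\big[\psi(U_z)\cdot(F_f+E-g_n(U_z))\big]-\bar\E_g\big[\psi(U_z)\cdot(F_g+E-g_n(U_z))\big]\Big\},
\]
where the dot is the bilinear product. By \eqref{U}, \eqref{size} and the moment bound \eqref{d1}, $\Delta$ is continuous on $\mathbb D$ and holomorphic inside. It can be evaluated near $z=0$, and estimated from the data when $\operatorname{Re}z\ge1$. The next lemma connects these two regions.

\begin{lemma}\label{cont}
For a suitable fixed $\theta$, there is $z\in\mathbb D$ with $\operatorname{Re}z\ge1$ and $|\Delta(z)|\ge\eps^2e^{-C\Lambda^2}$.
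\end{lemma}

\begin{proof}
Write $\Delta=\Delta_1+\Delta_2$, where
\[
\Delta_1=\iint\bar\E_f[\psi(U_z)\cdot F_{f-g}],\qquad
\Delta_2=\iint(\bar\E_f-\bar\E_g)\mathcal R_z,
\]
and $\mathcal R_z=\psi(U_z)\cdot(F_g+E-g_n(U_z))$ is a periodic functional.

By the standard heat kernel estimates, $u_{t+s}(x')-X$ has size
\[
s'=C(1+|a|_\circ)(s^{1/4}+|x-x'|^{1/2})
\]
under $\PP^a_{\mathfrak f}$. The quantity $F_\varphi$ integrates $\varphi(u_{t+s}(x'))$ against a positive measure of mass $1-O(h)$. The integral of $s'$ against that measure is at most $C(1+|a|_\circ)\theta/n$. Moreover, \eqref{smooth} shows that $g$ is Lipschitz and that $|g(X)-g_n(U_z)|\le Cn^{-1}e^{2n|U_z-X|}$. Minkowski's inequality and \eqref{d1} give
\[
\|\mathcal R_z\|_{L^2(\PP_{\mathfrak f}^a)}\le C\eps n^{-1}(1+|a|_\circ)e^{C\Lambda^2|z|^2}.
\]
Lemma \ref{erg}(i) supplies a second factor $\eps$:
\begin{equation}\label{D2}
|\Delta_2(z)|\le C\eps^2n^{-1}e^{C\Lambda^2|z|^2}.
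\end{equation}
Also $\|F_{f-g}\|_{L^2}\le C\eps$ by \eqref{d0}. Cauchy--Schwarz and \eqref{d1} now yield
\begin{equation}\label{growth}
|\Delta(z)|\le C_1\eps^2e^{C_1\Lambda^2|z|^2}\qquad\text{on }\mathbb D.
\end{equation}

Take $z_0=\theta/\Lambda$. Then \eqref{d2} gives $\|\psi(U_{z_0})-\psi(X)\|_{L^2}\le C\theta\eps$. We also have $\|\psi(u_{t+s}(x'))-\psi(X)\|_{L^2}\le Cns'\eps$, by \eqref{d2} if $ns'\le1$ and by \eqref{d0} otherwise. Therefore
\[
\|F_{f-g}-\psi(X)\|_{L^2(\PP^a_f)}\le C\theta\eps(1+|a|_\circ).
\]
The lower bound in \eqref{d0}, together with \eqref{D2}, shows that $\Delta(z_0)\ge(c-C\theta-C/n)\eps^2$. As $1/n\le(2R'\theta)^{1/\beta}$, we can fix $\theta$ so that $\Delta(z_0)\ge c\eps^2$.

On $\partial\mathbb D$ we have $|z|^2=2\operatorname{Re}z$. By \eqref{growth}, the function
\[
\Psi(z)=\frac{\Delta(z)}{C_1\eps^2}\,e^{-2C_1\Lambda^2z}
\]
satisfies $|\Psi|\le1$ there, while $\log|\Psi(z_0)|\ge-C\Lambda$. Seen from $z_0$, the half circle $\gamma=\partial\mathbb D\cap\{\operatorname{Re}z\ge1\}$ has harmonic measure at least $z_0/4$. Since $\log|\Psi|$ is subharmonic,
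\[
-C\Lambda\le\tfrac14z_0\max_\gamma\log|\Psi| .
\]
Thus $\max_\gamma|\Psi|\ge e^{-C\Lambda^2}$, and $|\Delta|\ge C_1\eps^2|\Psi|$ on $\gamma$.
\end{proof}

The last step is the classical two-constants argument. For another statistical use of such inequalities, see Polyanskiy, Suresh and Wu (2017).

\begin{theorem}\label{window}
Let $\mathcal K=C\exp(C\sigma^2\eps^{-2/\beta})$ with $C$ large enough. There is a real periodic functional $A$ of $y_{(0,5]}$ such that
\[
\bar\E_fA-\bar\E_gA\ge\eps^2/\mathcal K,\qquad
\sup_a\,(\E_f^aA^2+\E_g^aA^2)\le\mathcal K\eps^2 .
\]
\end{theorem}

\begin{proof}
Take $z$ from Lemma \ref{cont}, and define $Y_z$ by replacing $u'_s\,ds$ with $dy'_s$ in \eqref{U}. Then $Y_z=U_z+\eta$, where $\eta$ is independent of $(u,\hat u)$ and has i.i.d.\ complex Gaussian components. Because $\operatorname{Re}z\ge1$,
\[
\E|\eta|^2\le C\rho\tau^{-2}\int_0^\tau s^{-1/2}ds\le C\tau^{1/2}.
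\]
For a trigonometric polynomial $\varphi$ of degree at most $2n$, let $\tilde\varphi$ have the coefficients $\hat\varphi_k\exp(|k|^2\E\eta_1^2/2)$. Then $\E\tilde\varphi(\cdot+\eta)=\varphi$ and $\|\tilde\varphi\|_2\le e^{C\Lambda^2}\|\varphi\|_2$.

Integration by parts in \eqref{ext} gives
\[
G:=-\int_0^h\lambda'(s)S_{h-s}\,dy'_{t+s}(x)=F_{\mathfrak f}+E+\mathcal M,
\]
where
\[
\mathcal M=\int_0^hS_{h-s}\big[\chi\big(\lambda(s)\,dw_{t+s}-\rho^{1/2}\lambda'(s)\,dv_{t+s}\big)\big](x).
\]
Consider the periodic statistic
\[
A_z=\iint\big\{\tilde\psi(Y_z)\cdot G-\widetilde{\psi\cdot g_n}(Y_z)\big\}.
\]
The variable $Y_z$ depends only on the past of $t$. By the stochastic Fubini theorem, $\iint\tilde\psi(Y_z)\cdot\mathcal M$ is therefore a centred It\^o integral. By Young's convolution inequality its second moment is at most
\[
\big(\|\lambda\|_{L^1}^2+\rho\|\lambda'\|_{L^1}^2\big)\iint\E|\tilde\psi(Y_z)|^2,
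\]
and $\rho\|\lambda'\|_{L^1}^2\le C\tau^2/h^2\le C\Lambda^8$. Since $Y_z-X$ has size $C\tau^{1/4}$, we can apply \eqref{d1} to this and the remaining terms. This gives $\E_{\mathfrak f}^a|A_z|^2\le\eps^2e^{C\Lambda^2}$ for all $a$.

Averaging over $\eta$ in the remaining terms gives $\bar\E_fA_z-\bar\E_gA_z=\Delta(z)$. Take $A=\operatorname{Re}(A_z|\Delta(z)|/\Delta(z))$ and note that $\Lambda^2\le C(1+\sigma^2\eps^{-2/\beta})$.
\end{proof}

\section{Time-dependent state and drift estimation}\label{s4}

We return to the full record $y_{(0,T]}$, $T\ge5$.

\subsection{Analysis of the two-point testing problem}

\begin{lemma}\label{test}
For $f\ne g$ there is a test $\varphi$ based on $y_{(0,T]}$ with
\[
\E_f\varphi+\E_g(1-\varphi)\le Ce^{-T\mathcal I(\|f-g\|_2)},\qquad
\mathcal I(\eps)=c\,\eps^2\exp(-C\sigma^2\eps^{-2/\beta}).
\]
\end{lemma}

\begin{proof}
Put $d=\eps^2/\mathcal K$ and $V=\mathcal K\eps^2$. Let $A'$ be the statistic of Theorem \ref{window}, truncated at $\pm4V/d$. Truncation changes each mean by at most $d/4$, so $\bar\E_fA'-\bar\E_gA'\ge d/2$. Evaluate $A'$ on the increments of $y$ in each window $[5j,5j+5]$, $j<N=\lfloor T/5\rfloor$, and call the results $A'_j$.

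Under $\PP_{\mathfrak f}$, the conditional mean of $A'_j$ given the past is $m(u_{5j})$, where $m(a)=\E_{\mathfrak f}^aA'$ and $|m|\le V^{1/2}$. The martingale differences $A'_j-m(u_{5j})$ are bounded by $8V/d$ and have conditional variance at most $V$. Apply Bernstein's inequality for martingales (Freedman 1975) to them, and Lemma \ref{erg}(ii) to $m$. This gives
\[
\PP_{\mathfrak f}\Big(\Big|\frac1N\sum_jA'_j-\bar\E_{\mathfrak f}A'\Big|\ge\frac d4\Big)\le Ce^{-cNd^2/V}.
\]
Here $d^2/V=\eps^2/\mathcal K^3$. The test compares the average with the midpoint of the two means.
\end{proof}

\subsection{Contraction rates}

Let $\bar u_t$ be the posterior mean of $u_t$ given $y_{(0,t]}$ when the drift has prior $\Pi$. Let $\bar u_t^*$ be the conditional mean when $f^*$ is known.

\begin{theorem}\label{upper}
Under Assumption \ref{ass}, for all $T\ge5$, $0<\rho\le1$ and $M\ge1$,
\begin{equation}\label{contr}
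\E_{f^*}\,\Pi\big(\|f-f^*\|_2\ge M\phi\,\big|\,y_{(0,T]}\big)\le CM^{-2}.
\end{equation}
The posterior means of the drift and the state satisfy
\[
\E_{f^*}\|\bar f_T-f^*\|_2\le C\phi,\qquad
\frac1T\,\E_{f^*}\int_0^T\|\bar u_t-\bar u_t^*\|_{L^2(\mathcal O)}^2dt\le C\rho J^{-2\beta}.
\]
\end{theorem}

\begin{proof}
We use the testing method of Ghosal, Ghosh and van der Vaart (2000). Note that $TJ^{-2\beta}=J^q$, and that we may take $M$ large.

\emph{Prior mass.} The squared Cameron--Martin norm of $\pi_Jf^*$ is at most $CJ^q$. Requiring each coefficient to be at most $cJ^{-\beta-q/2}$ in modulus gives $\Pi_0(\|\pi_Jf\|_2\le J^{-\beta})\ge e^{-CJ^q}$, because $\sum_{|k|\le J}\log(2J/(1+|k|))\le CJ^q$. By independence, the event
\[
\|\pi_J(f-f^*)\|_2\le J^{-\beta},\qquad \|f-\pi_Jf\|_{\mathcal B}\le R_0
\]
has $\Pi_0$-probability at least $e^{-CJ^q}$. On it $f\in\mathcal B(R')$ and $\|f-f^*\|_2\le CJ^{-\beta}$, so $\KL(\QQ_{f^*}\|\QQ_f)\le CJ^q$ by \eqref{girs} and \eqref{d0}. As in Yang and Barron (1999), Jensen's inequality gives, for $\QQ_\Pi=\int\QQ_f\,d\Pi$,
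\begin{equation}\label{evid}
\KL(\QQ_{f^*}\|\QQ_\Pi)\le CJ^q,\qquad\text{hence}\qquad
\QQ_{f^*}\Big(\log\frac{d\QQ_{f^*}}{d\QQ_\Pi}\ge L\Big)\le\frac{CJ^q}L .
\end{equation}

\emph{Tests.} From \eqref{rate}, $\sigma^2\phi^{-2/\beta}\le\log(e+\sigma J)$ and $T\phi^2\ge cJ^q(e+\sigma J)$. For large $M$ it follows that
\[
T\mathcal I(M\phi/2)\ge cM^2T\phi^2(e+\sigma J)^{-CM^{-2/\beta}}\ge c_1M^2J^q .
\]
The ball $\mathcal B(R')$ has a $J^{-\beta}$-net in the supremum norm with at most $e^{CJ^q}$ points (Edmunds and Triebel 1996, Section 3.3). Let $\varphi$ be the maximum of the tests of Lemma \ref{test} for $f^*$ against the net points at $L^2$ distance at least $M\phi/2$. As $\mathcal I$ is increasing, $\E_{f^*}\varphi\le Ce^{(C-c_1M^2)J^q}$. If $\|f-f^*\|_2\ge M\phi$, we change measure to the nearest net point. Cauchy--Schwarz and \eqref{girs} give $\E_f(1-\varphi)\le Ce^{(\pi-c_1M^2/2)J^q}$.

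\emph{Conclusion.} By Bayes' formula and \eqref{evid}, the left side of \eqref{contr} is at most
\[
\E_{f^*}\varphi+CJ^q/L+e^L\sup_{\|f-f^*\|_2\ge M\phi}\E_f(1-\varphi).
\]
The choice $L=c_1M^2J^q/4$ proves \eqref{contr}. Integration over $M$ gives the bound for $\bar f_T$. Finally, the innovations form of the likelihood (Liptser and Shiryaev 2001, Chapter 7) gives
\[
\KL(\QQ_{f^*}\|\QQ_\Pi)=\frac1{2\rho}\E_{f^*}\int_0^T\|\bar u_t-\bar u_t^*\|^2_{L^2(\mathcal O)}dt,
\]
and \eqref{evid} applies.
\end{proof}

\section{Optimality of the rates}\label{s5}

Additional data only make estimation easier. We therefore take $\mathcal O=\Omega$ and observe $y$ on $(0,\infty)$, with the drift switched off at a finite time not smaller than $T$. In this section $\tau=\rho^{1/2}=\sigma^4$, and $\zeta=(t,x)$ denotes a point of space-time.

\subsection{Analysis of the linear smoothing problem}\label{smoother}

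We work under $\PP_0^a$, and covariances refer to one of the $q$ independent components. Let $K$ and $Q$ be the Fourier multipliers on $\Omega$ with symbols
\[
\kappa_k=(k^4+\tau^{-2})^{1/2},\qquad \varpi_k=\kappa_k-k^2 .
\]
Then $\varpi_k\le\tau^{-1}\le\kappa_k\le k^2+\tau^{-1}$ and $\sum_k\kappa_k^{-1}\asymp\sigma^2$. Define
\[
b_t=\int_t^\infty e^{-K(s-t)}(Q\,dw_s+\rho^{-1/2}dv_s)=\rho^{-1}\int_t^\infty e^{-K(s-t)}dy_s-Qu_t,
\]
where the equality uses $\varpi_k(\kappa_k+k^2)=\rho^{-1}$.

The process $\tilde w_t=w_t-\int_0^tb_s\,ds$ is a cylindrical Wiener process independent of $y$. To check this in mode $k$, let $\varphi$ be a test function and solve $\alpha'+\kappa_k\alpha=\varphi$, $\alpha(0)=0$. Then
\[
\int\varphi\,d\tilde w=\int(\alpha'+k^2\alpha)\,dw-\rho^{-1/2}\int\alpha\,dv .
\]
This has variance $\int(\alpha'^2+\kappa_k^2\alpha^2)=\int\varphi^2$. Its covariances with $u_t$ and $\rho^{1/2}v_t$ are $\alpha(t)$ and $-\int_0^t\alpha$, so it is uncorrelated with $y$.

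We arrive at the Kalman--Bucy smoothing decomposition
\begin{equation}\label{dec}
u=m+\tilde u,\qquad \tilde u_t=\int_0^te^{-K(t-s)}d\tilde w_s,\qquad
dw=d\tilde w+(\bar b-Q\tilde u)\,dt,
\end{equation}
where $m$ and $\bar b=b+Q\tilde u$ are affine functions of $y$. We write $\tilde\E$ for expectation given $y$, and record four consequences.

\begin{enumerate}
\item[(a)] For $t\ge\tau$ the variance of $\tilde u_t(x)$ is at least $c\sigma^2$. In each mode the correlation of $\tilde u_s$ and $\tilde u_t$ is at most $e^{-|t-s|/\tau}$. By Gaussianity the same bound holds for their maximal correlation.
\item[(b)] The variance of $b_t(x)$ is at most $C\tau^{-2}\sum_k\kappa_k^{-1}$. Hence its independent parts $\bar b$ and $-Q\tilde u$, and their Fourier truncations, have pointwise standard deviation at most $B:=C\sigma/\tau$.
\item[(c)] Let $\Gamma$ be the covariance of $\bar b$. Given $y$, the noise $\dot w$ has mean $\bar b$ and covariance $1-\Gamma$, so $0\le\Gamma\le1$. By \eqref{dec}, for $t>t'$,
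\[
0\le\Gamma_k(t,t')=\varpi_ke^{-\kappa_k(t-t')}\big(1-\varpi_k\operatorname{Var}\tilde u_{t'}(k)\big)\le\tau^{-1}e^{-(t-t')/\tau}.
\]
\item[(d)] The cross-covariance $\mathcal C(t,t')=\Cov(m_t,\bar b_{t'})$ has symbol
\[
1_{t>t'}\big(e^{-k^2(t-t')}-e^{-\kappa_k(t-t')}\big)+\varpi_k\Cov(\tilde u_t(k),\tilde u_{t'}(k)).
\]
For $s=t-t'\in(0,1]$, its Hilbert--Schmidt norms therefore satisfy
\[
\|\mathcal C(t,t')\|_{\rm HS}\le C(s^{-1/4}+\tau^{-1/4}),\qquad
\|\mathcal C(t',t)\|_{\rm HS}\le C\tau^{-1/4}e^{-s/\tau}.
\]
\end{enumerate}

If a drift $f$ acts during a time interval $I$, the likelihood ratio of the data is $\tilde\E D_I$, where
\[
D_I=\exp\big(X_I-\tfrac12\langle X\rangle_I\big),\qquad
X_I=\int_I\langle f(u_t),dw_t\rangle,\qquad \langle X\rangle_I=\int_I\|f(u_t)\|^2dt .
\]

\subsection{The small-noise case}

Near the threshold $\sigma J\asymp1$ the first order in $f$ suffices.

\begin{lemma}\label{small}
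Suppose that only the first component of $f$ is non-zero, that its frequencies lie in $n\le|k|\le4\sqrt q\,n$, and that $\|f\|_\infty\le\eps\le1$. Then, for $T\ge1$,
\[
\KL(\QQ_f\|\QQ_0)\le CT\eps^2\big(e^{-cn^2\sigma^2}+\sigma^2+\eps^2\big).
\]
\end{lemma}

\begin{proof}
By \eqref{girs} we may assume $\tau<1/4$. Reveal the state at integer times. By the chain rule and $\KL\le\chi^2$, it suffices to bound $\E_0^a|\E_0^a[D_{[0,1]}-1\,|\,y,\tilde u_1]|^2$ uniformly in $a$.

Let $I=[\tau,1-\tau^{1/2}]$. It\^o's isometry gives
\[
\E|D_{[0,1]}-1-X_I|^2\le C\eps^2(\eps^2+\sigma^2).
\]
By (a) and the Markov property of $\tilde u$,
\[
\E\big|\E[X_I|y,\tilde u_1]-\tilde\E X_I\big|^2\le C\eps^2e^{-2\tau^{-1/2}}\le C\eps^2\sigma^2 .
\]

It remains to treat $\tilde\E X_I$. Let $f_t$ be the first component of $f$, convolved with the law of $\tilde u_t(x)$. As $b_t$ is independent of $u_t$, we have $\Cov(\tilde u(\zeta),Q\tilde u(\zeta))=\mathcal C(\zeta,\zeta)$. Gaussian integration by parts in \eqref{dec} gives
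\[
\tilde\E X_I=\int_{I\times\Omega}\big\{f_t(m(\zeta))\,\bar b^1(\zeta)-\partial_1f_t(m(\zeta))\,\mathcal C(\zeta,\zeta)\big\}d\zeta .
\]
Integrating by parts twice more, we find that its second moment is the integral over $(I\times\Omega)^2$ of
\[
\E[f_t(m(\zeta))f_{t'}(m(\zeta'))]\,\Gamma(\zeta,\zeta')
+\E[\partial_1f_t(m(\zeta))\,\partial_1f_{t'}(m(\zeta'))]\,\mathcal C(\zeta,\zeta')\,\mathcal C(\zeta',\zeta).
\]
By (c) and (d), this is at most $C\sup_{t\in I}(\|f_t\|_\infty^2+\sigma^2\|\nabla f_t\|_\infty^2)$. For functions with spectrum in an annulus, (a) implies
\[
\|f_t\|_\infty+n^{-1}\|\nabla f_t\|_\infty\le Ce^{-cn^2\sigma^2}\|f\|_\infty
\]
(Bahouri, Chemin and Danchin 2011, Lemmas 2.1 and 2.4). The claim follows.
\end{proof}

\subsection{The large-noise case}

Lemma \ref{small} gives nothing useful for fixed $\rho$. We now compare the drifts $\pm f$, where $f(u)=\eps\cos(nu)$ acts in the first component. The other components play no role, so we take $q=1$. Let
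\begin{equation}\label{par}
N=\lceil T/\tau\rceil,\qquad n=\big\lceil C_2\sigma^{-1}\sqrt{\log N}\big\rceil,\qquad
\eps=c_2n^{-\beta},\qquad \delta=\eps\sigma\sqrt{\log N}.
\end{equation}
Here $c_2$ is so small that $\pm f\in\mathcal B(R)$, and $C_2\ge1$ is chosen below. The drift acts on $[0,N\tau]$. Note that $\delta\le C(\log T)^{(1-\beta)/2}\to0$, uniformly in $\rho$.

The two likelihoods differ only in the odd orders of $\eps$. As in the sine-Gordon representation of a Coulomb gas (Fr\"ohlich 1976), order $l$ is an integral over $l$ charges $s_j=\pm1$ at points $\zeta_j=(t_j,x_j)$. For such a configuration put
\[
\Theta=n\sum_js_j\tilde u(\zeta_j)=\int_0^\infty\langle\Phi_t,d\tilde w_t\rangle,\qquad
\Phi_t=n\sum_{j:\,t_j>t}s_je^{-K(t_j-t)}\boldsymbol\delta_{x_j},
\]
with Dirac masses $\boldsymbol\delta_x$. Its energy is $\mathcal V=\operatorname{Var}\Theta=\int_0^\infty\|\Phi_t\|^2dt$. The key fact is that no number of added dipoles can screen a charge.

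\begin{lemma}\label{gap}
If $l$ is odd and all $t_j\ge\tau$, then $\mathcal V\ge cn^2\sigma^2$, with $c$ independent of $l$.
\end{lemma}

\begin{proof}
For $t<\tau$ and $s>0$ we have $\|\Phi_{t-s}\|\le e^{-s/\tau}\|\Phi_t\|$. Hence $\int_{\mathbb R}\|\Phi_t\|^2dt\le\frac32\mathcal V$. By Plancherel's theorem in $(t,x)$, the integral over $\mathbb R$ decreases if $\kappa_k$ is replaced by $k^2+\tau^{-1}$. Thus $\frac32\mathcal V\ge n^2\sum_{i,j}s_is_j\Sigma_{ij}$, where
\[
\Sigma_{ij}=\int_{-\infty}^{t_i\wedge t_j}e^{-(t_i+t_j-2s)/\tau}p_{t_i+t_j-2s}(x_i-x_j)\,ds .
\]

Run Brownian particles with generator $\partial_x^2$ backwards in time from the points $\zeta_j$. They move independently and merge when they meet, and each current particle is killed at rate $1/\tau$. This is the continuum form of the dual of the noisy voter model (Granovsky and Madras 1995). Write $i\sim j$ if particles $i$ and $j$ merge, or if $i=j$.

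Let $S$ be the first meeting time, going backwards, of two independent unkilled particles from $\zeta_i$ and $\zeta_j$. The strong Markov property gives $p_{t_i+t_j-2s}(x_i-x_j)=\E[1_{S>s}\,p_{2(S-s)}(0)]$. Therefore
\[
\Sigma_{ij}=\Sigma_0\,\E e^{-(t_i+t_j-2S)/\tau}=\Sigma_0\,\PP(i\sim j),\qquad
\Sigma_0=\int_0^\infty e^{-2s/\tau}p_{2s}(0)\,ds\ge c\sigma^2 .
\]
Since $l$ is odd, some class of $\sim$ has non-zero integer charge. It follows that
\[
\sum_{i,j}s_is_j\Sigma_{ij}=\Sigma_0\,\E\sum_{\text{classes }P}\Big(\sum_{j\in P}s_j\Big)^2\ge\Sigma_0 .\qedhere
\]
\end{proof}

Divide $[0,N\tau]$ into the blocks $I_j=[(j-1)\tau,j\tau]$, and define the event
\[
\mathcal G=\Big\{\max_{j\le N}\int_{I_j}\|\bar b_t\|\,dt\le C_3\sigma\sqrt{\log N}\Big\},
\]
which depends only on $y$. Under $\PP_0$ each integral is a seminorm of a centred Gaussian vector, with mean at most $C\sigma$ by (b). It therefore has Gaussian tails on the scale $\sigma$. Switching on the drift adds $\pm\Gamma(1_{[0,N\tau]}f(u))$ to $\bar b$. By (c), this changes each integral by at most $C\eps\tau$. For large $C_3$, the event $\mathcal G$ thus has probability at least $1-C/N$ under both drifts.

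Let $D_I^\pm$ be the densities belonging to $\pm f$, and let $\ell=\lceil\log_2N\rceil$.

\begin{lemma}\label{odd}
Let $\delta\le1$, and let $I\subset[\tau,N\tau]$ consist of at most $\ell+1$ consecutive blocks. Almost surely on $\mathcal G$,
\[
|\tilde\E D_I^+-\tilde\E D_I^-|\le CN^{C\delta}e^{-cn^2\sigma^2}.
\]
\end{lemma}

\begin{proof}
Let $X^{(l)}$ be the $l$-fold iterated It\^o integral of $\langle f(u),dw\rangle$ over $I$. It is the coefficient of $\lambda^l$ in $\exp(\lambda X_I-\lambda^2\langle X\rangle_I/2)$. Thus $D_I^\pm=\sum_l(\pm1)^lX^{(l)}$, and the series is dominated by the integrable variable $\exp(|X_I|+\langle X\rangle_I/2)$. We must bound $\sum_{l\text{ odd}}|\tilde\E X^{(l)}|$.

First truncate the integrator $w$ to finitely many spatial modes, leaving $u$ unchanged. We write $\Phi'$ and $\bar b'$ for the corresponding truncations. The bound below is uniform in the truncation. Each $X^{(l)}$ converges in $L^2(\PP_0)$ as the truncation is removed, so Fatou's lemma along a subsequence gives the general case.

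Expand the cosines into exponentials and approximate $X^{(l)}$ by left-point Riemann sums. We then need $\tilde\E[e^{i\Theta}\prod_jW_j]$, where $W_j$ is a forward increment of the truncated $w$ at $\zeta_j$, and the time intervals are disjoint. By Wick's formula this equals
\[
e^{-\mathcal V/2}\sum_{\text{partial pairings}}\ \prod_{\text{pairs }\{j,j'\}}\Cov(W_j,W_{j'}|y)\prod_{\text{unpaired }j}\big(\tilde\E W_j+i\Cov(\Theta,W_j|y)\big).
\]
Divide by the time steps and let the mesh tend to zero. By \eqref{dec}, (b) and (c), a pair contributes at most $B^2$ in modulus, and an unpaired index at most
\[
\alpha_j=|\Phi'_{t_j}(x_j)|+|\bar b'(\zeta_j)|+B\mathcal V^{1/2}.
\]
The sum over pairings is therefore at most $\E\prod_j(\alpha_j+B|\xi|)$, with a single auxiliary standard normal $\xi$.

Split $e^{-\mathcal V/2}=e^{-\mathcal V/8}e^{-\mathcal V/8}e^{-\mathcal V/4}$. Lemma \ref{gap} bounds the first factor. For the second, take an independent $\xi'\ge0$ with $\PP(\xi'\ge s)=e^{-s^2/8}$. Then $e^{-\mathcal V/8}F(\mathcal V^{1/2})\le\E F(\xi')$ for every increasing $F\ge0$. With
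\[
\nu(t,x)=\eps\big(|\Phi'_t(x)|+|\bar b'_t(x)|+B(|\xi|+\xi')\big)
\]
we obtain
\begin{equation}\label{series}
\sum_{l\text{ odd}}|\tilde\E X^{(l)}|\le e^{-cn^2\sigma^2}\,
\E_{\xi,\xi'}\sum_{l\ge0}2^{-l}\sum_{s_1,\dots,s_l}\int_{t_1<\dots<t_l}e^{-\mathcal V/4}\prod_j\nu(\zeta_j)\,d\zeta_j ,
\end{equation}
where each $\zeta_j$ ranges over $I\times\Omega$. By Cauchy--Schwarz,
\[
\int_{I\times\Omega}\nu\le\frac{\mathcal V}4+\mathcal W,\qquad
\mathcal W=C\eps^2|I|+C\eps\int_I\|\bar b_t\|\,dt+C\eps B|I|(|\xi|+\xi').
\]
So $e^{-\mathcal V/4}\le e^{\mathcal W}e^{-\int\nu}$, and $\mathcal W$ does not depend on the configuration.

Now $\nu(t,x)$ depends only on the charges at times later than $t$. Hence $2^{-l}e^{-\int\nu}\prod_j\nu(\zeta_j)$ is the density, on finite configurations, of the point process that runs backwards in time with intensity $\nu$ and fair signs. Its total mass is at most one. The expectation in \eqref{series} is thus at most $\E_{\xi,\xi'}e^{\mathcal W}$. On $\mathcal G$ this is bounded by $C\exp(C\delta\ell+C\eps^2\sigma^2\ell^2)\le CN^{C\delta}$.
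\end{proof}

To pass to the full time interval, we show that the filter forgets exponentially fast.

\begin{lemma}\label{large}
For large $C_2$, the total variation distance between $\QQ_f$ and $\QQ_{-f}$ tends to zero as $T\to\infty$, uniformly in $0<\rho\le1$.
\end{lemma}

\begin{proof}
Fix $y\in\mathcal G$ and one of the signs. All norms refer to $\tilde\E$, and $T$ is large, so that $\delta$ is small. By \eqref{dec}, (b) and the definition of $\mathcal G$, the variable $\log D_{I_j}$ has sub-Gaussian norm at most $C\delta$. Hence $\|D_{I_j}-1\|_{L^4}\le C\delta$. Define
\[
\mathcal T_j\varphi=\tilde\E\big[D_{I_j}\varphi(\tilde u_{(j-1)\tau})\,\big|\,\tilde u_{j\tau}\big],
\]
and let $\mathcal T_j^0$ be the same operator without $D_{I_j}$. The latter preserves constants and means. By (a), it contracts centred functions in $L^2$ by the factor $e^{-1}$.

Nelson's (1973) inequality bounds $\E|\varphi\varphi'|$ by $\|\varphi\|_{L^{1+r}}\|\varphi'\|_{L^{1+r}}$ for functions of two jointly Gaussian vectors with maximal correlation $r$. We apply it to the $4/3$ powers, with $r\le e^{-1}<1/2$, and obtain
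\[
\|\varphi(\tilde u_{(j-1)\tau})\varphi'(\tilde u_{j\tau})\|_{L^{4/3}}\le\|\varphi\|_{L^2}\|\varphi'\|_{L^2}.
\]
H\"older's inequality then gives $\|\mathcal T_j-\mathcal T_j^0\|_{L^2\to L^2}\le C\delta$.

Consequently $\mathcal N_j\varphi=\mathcal T_j\varphi/\tilde\E\mathcal T_j\varphi$ preserves the conditions $\tilde\E\varphi=1$ and $\|\varphi-1\|_{L^2}\le1$. On this set it has Lipschitz constant $e^{-1}+C\delta\le1/2$. On the same set $\log\tilde\E\mathcal T_j\varphi$ is bounded by $C\delta$ and is $C\delta$-Lipschitz.

Let $Z_{i,j}=\tilde\E[D_{I_i}\cdots D_{I_j}]$ and $Z_{j,j-1}=1$. By the Markov property,
\[
\lambda_{i,j}:=\log(Z_{i,j}/Z_{i,j-1})=\log\tilde\E\,\mathcal T_j\mathcal N_{j-1}\cdots\mathcal N_i1 .
\]
Hence $|\lambda_{i,j}|\le C\delta$ and $|\lambda_{1,j}-\lambda_{i,j}|\le C\delta\,2^{i-j}$. With $i(j)=\max\{2,j-\ell\}$, this yields
\[
\log Z_{1,N}=\sum_{j=2}^N\log\frac{Z_{i(j),j}}{Z_{i(j),j-1}}+O(\delta).
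\]
Every $Z$ on the right is at least $N^{-C\delta}$ and is covered by Lemma \ref{odd}. Comparing the two signs, we obtain on $\mathcal G$
\[
|\log Z_{1,N}^+-\log Z_{1,N}^-|\le C\delta+CN^{1+C\delta}e^{-cn^2\sigma^2}.
\]
For large $C_2$ the right side tends to zero. Since the probability of $\mathcal G$ tends to one under both drifts, the lemma follows.
\end{proof}

\subsection{Minimax rates for the stochastic heat equation}

\begin{theorem}\label{lower}
Let $\beta>1+q/2$ and $R>0$, and let $\mathcal O\subseteq\Omega$ be non-empty and open. There are $c,C,T_0>0$ such that, for all $T\ge T_0$ and $0<\rho\le1$,
\[
c\,\phi\le\inf_{\hat f}\sup_{f\in\mathcal B(R)}\E_f\|\hat f-f\|_2\le C\phi,
\]
where the infimum is over all estimators based on $y_{(0,T]}$. Moreover, every estimator satisfies $\sup_{f\in\mathcal B(R)}\PP_f(\|\hat f-f\|_2\ge c\phi)\ge c$.
\end{theorem}

\begin{proof}
The upper bound is part of Theorem \ref{upper}, so it suffices to prove the last statement.

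For $n=2^j/3$, let $(\psi_l)$ be the $2^{jq}$ tensor products of periodised Meyer wavelets of level $j$. They are orthonormal, their frequencies lie in $n\le|k|\le4\sqrt q\,n$, and $\sum_l|\psi_l|\le Cn^{q/2}$. Consider the drifts with first component
\[
c_0n^{-\beta-q/2}\sum_l\omega_l\psi_l,\qquad \omega_l\in\{0,1\}.
\]
For small $c_0$ they lie in $\mathcal B(R)$ and are bounded by $Cc_0n^{-\beta}\le1$. The Varshamov--Gilbert lemma selects $e^{cn^q}$ of them, including zero, with mutual distances at least $cc_0n^{-\beta}$. By Lemma \ref{small}, their divergences from $\QQ_0$ are at most $Cc_0^2n^q$ provided that
\begin{equation}\label{fano}
(J/n)^{2\beta+q}\big(e^{-cn^2\sigma^2}+\sigma^2+n^{-2\beta}\big)\le C.
\end{equation}
In that case Fano's inequality (Tsybakov 2009, Theorem 2.5) gives a lower bound of order $n^{-\beta}$ for small $c_0$. We distinguish three ranges of $s=\sigma J$.

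The choice $n\asymp J$ always satisfies \eqref{fano} and gives the first term of $\phi$. This settles the range $s\le e$.

If $e\le s\le J^{1/(2\beta+q+1)}$, take the smallest admissible $n\ge C_4\sigma^{-1}\sqrt{\log s}$. Then $J/n\le s$, $n^{-2\beta}\le\sigma$ and $s^{2\beta+q}\sigma\le1$. Thus \eqref{fano} holds for large $C_4$, and $n^{-\beta}$ is of the order of the second term of $\phi$.

If $s\ge J^{1/(2\beta+q+1)}$, then $\tau^{-1}\le J^4$, and so $\log N\le C\log s$ in \eqref{par}. By Lemma \ref{large}, no test separates $f$ from $-f$ with total error below $1/2$ once $T$ is large. Their distance is at least $c(\sigma^2/\log s)^{\beta/2}$, which again gives the second term of $\phi$.
\end{proof}

\section{Conclusions}\label{s6}

For a state-dependent drift, the cost of estimating the states is governed by $\sigma$, the order of the pointwise standard deviation of the linear Kalman--Bucy smoother. Once $\sigma$ exceeds the noise-free resolution $1/J$, the drift can be resolved down to the scale $\sigma/\sqrt{\log(e+\sigma J)}$ and no further. The posterior reaches this limit with a prior that is not tuned to $T$ or $\rho$, and with data from any open set. The estimate of the observed states nevertheless approaches the optimal filter at a polynomial rate.

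The analysis uses periodic boundary conditions, a periodic drift and a known regularity $\beta$, and it concerns the exact posterior. Adaptive priors, the coverage of credible sets, and the rates attained by ensemble Kalman--Bucy approximations are not addressed here.

\section*{Appendix: Uniform ergodic estimates}

We prove Lemma \ref{erg} by a variant of the argument of Hairer and Mattingly (2011). Let $\mathcal P$ be the transition operator of the chain. We have $\|u_5-S_5a\|\le C+\|Z\|$ for a fixed centred Gaussian $Z\in H$, and $|S_5a|_\circ\le\frac12|a|_\circ+C$. Let $L(a,a')$ be either $|a-a'|_\circ$ or $|a|_\circ+|a'|_\circ$. Every coupling of one step from $a$ and $a'$ satisfies $\E L\le\frac12L(a,a')+C_0$.

Suppose that $L(a,a')\le4C_0$, and choose representatives with $\|a-a'\|\le4C_0$. If $u$ starts at $a$, the process $u_t+(1-t/5)S_t(a'-a)$ starts at $a'$, ends at $u_5$, and solves the same equation with an additional adapted drift bounded in $H$. Girsanov's theorem bounds the divergence between $\mathcal P(a,\cdot)$ and $\mathcal P(a',\cdot)$ by $C$. Their total variation distance is therefore at most $1-c$.

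Put $d(a,a')=1_{a\ne a'}(1+\kappa L(a,a'))$ and use a maximal coupling. If $L\ge4C_0$, then $\E d\le1+\frac34\kappa L$. Otherwise $\E d\le1-c+3\kappa C_0$. For small $\kappa$, the operator $\mathcal P$ thus contracts $d$-Lipschitz seminorms by a fixed factor less than one. For the second choice of $L$ this is a contraction in a weighted total variation norm, which yields $\mu_f$. The moment bound follows from $|u_5|_\circ\le\frac12|a|_\circ+C+\|Z\|$.

For (i), let $\varphi(a)=\E_g^a\mathcal R$ and $\hat\varphi=\sum_{j\ge0}(\mathcal P_g^j\varphi-\mu_g(\varphi))$. The second choice of $L$ gives $|\hat\varphi(a)|\le C(1+|a|_\circ)$. Set $\mathcal R'=\mathcal R+\hat\varphi(u_5)-\hat\varphi(u_0)$. Then $\E_g^a\mathcal R'=\bar\E_g\mathcal R$ for every $a$, and $\bar\E_f\mathcal R'=\bar\E_f\mathcal R$. Let $P$ and $P'$ be the laws on $[0,5]$ with drifts $f$ and $g$, both started from $\mu_f$. The squared Hellinger distance is at most the divergence, so
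\[
|\bar\E_f\mathcal R-\bar\E_g\mathcal R|=\Big|\int\mathcal R'\,d(P-P')\Big|
\le\KL(P\|P')^{1/2}\big(\|\mathcal R'\|_{L^2(P)}+\|\mathcal R'\|_{L^2(P')}\big).
\]
Both norms are at most $C$. With drift $f$ and initial law $\mu_f$, the states $u_t$ and $u_{t+5}$ have the same law modulo $2\pi\mathbb Z^q$. Hence \eqref{d0} applies at all times, and \eqref{girs} gives $\KL(P\|P')\le C\|f-g\|_2^2$.

For (ii), use the first choice of $L$. The functions $\varphi_j=\sum_{i<N-j}\mathcal P^i\varphi$ have $d$-Lipschitz seminorm at most $C$. The Doob martingale of $\sum_{j<N}\varphi(u_{5j})$ has the increments $\varphi_j(u_{5j})-\mathcal P\varphi_j(u_{5j-5})$. Since $|\varphi_j(u_5)-\varphi_j(S_5a)|\le C(1+\|Z\|)$ under $\PP_f^a$, these increments are conditionally sub-Gaussian with a uniform constant. The mean of the sum differs from $N\mu_f(\varphi)$ by at most $C$. The exponential Markov inequality completes the proof. \qed

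\end{document}
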